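# Reducing $r$-Gather to a Single Spanning Tree: From All Populations to Individual Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected $r$-gather asks for a partition of a graph into connected clusters of weight at least $r$ and small diameter. It can be solved exactly on trees. The known transfer from a spanning tree to the graph loses a factor proportional to the stretch of the tree, which can be linear in the number $n$ of nodes. We show that low stretch is not needed. Every connected undirected graph with positive edge lengths has one spanning tree, computable in polynomial time, that preserves the optimal diameter up to an absolute constant for *every* $r$ and *every* non-negative node weighting. The constant we prove is very large. We then ask for a guarantee at each individual node. For known node weights that are at least $1$ and sum to $W$, we construct a spanning tree that increases the distance within which any node finds any amount of weight by a factor of $O(\log n\log^2 W)$. For unit weights this is $O(\log^3 n)$, and we show that a factor of $\Omega(\log n/\log\log n)$ can be necessary, even on graphs with only one cycle.

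**Keywords:** $r$-gather · anonymity · spanning trees · universal approximation · connectivity · hierarchical clustering

## 1 Introduction

A user of a location-based service can hide in a crowd by reporting a region that contains at least $r$ users. The $r$-gather problem asks for a partition into such regions that are as small as possible [2]. In a road network the regions should also be connected, so that users can move inside them [3, 8].

Van Dijk, Kißler, Plätz, Richter, and Rollin [8] solve connected $r$-gather exactly on trees. They apply this algorithm to general graphs by running it on a minimum spanning tree. If that tree has stretch $t$, the result is a $3t$-approximation [8, Cor. 16]. On a cycle, however, every spanning tree has stretch $n-1$.

Stretch concerns all pairs of nodes, whereas a user only needs *some* crowd nearby. We therefore ask whether one spanning tree can replace the graph in all $r$-gather instances, even if the graph has no spanning tree of low stretch.

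**Motivation.** The network rarely changes, but the users move, and the desired anonymity level varies. A tree that is good for every population can be computed once, and publishing it reveals nothing about the users. A second concern is that the largest diameter is determined by the most sparsely populated area. A user in a city should find a crowd at a distance that reflects the density of the city. This calls for a guarantee at each node.

**Our contribution.** All results concern finite connected undirected graphs with positive edge lengths. Section 2 defines the two requirements. It shows that the per-node requirement can force a loss of $\Omega(\log n/\log\log n)$, already for unit node weights (Theorem 4).

Section 3 constructs a spanning tree in which every ball of radius $c_0R$ contains an entire ball of radius $R$ of the graph, for all $R$ (Theorem 10). Here $c_0=4\cdot10^{12}$, which we have not tried to optimize. This tree preserves the optimal diameter up to a factor of $4c_0$ for all non-negative node weights and all $r$ (Corollary 11). It also yields a fixed hierarchy of connected clusters that contains a constant-factor approximation for every such instance (Corollary 12).

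Section 4 meets the per-node requirement for all $r$ at once, with a loss of $O(\log n\log^2W)$ (Theorem 16). This second tree depends on the node weights, which must be at least $1$ and have sum $W$.

**Related work and terminology.** Our use of the word *universal* follows universal Steiner trees, which must be good for every set of terminals. These exist with polylogarithmic loss, and logarithmic loss is unavoidable; see [4, 5]. Per-node guarantees for a single value of $r$ are known from density nets [6] and from minimum-size clustering [10].

Nested partitions of a metric space in which every part contains a large ball go back to dyadic cubes [7], whose parts need not be connected. Kontogeorgiou and Winter [11, Question 5.1] ask for spanning trees that inherit uniform volume growth in infinite graphs. That question concerns unit weights and balls of roughly equal size, whereas we consider all weightings, or every node separately.

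**Comparison to previous work.** The following table gives the loss incurred by a spanning tree. To our knowledge, the last two rows are new.

| guarantee | tree depends on | loss | reference |
|---|---|---|---|
| largest diameter, all $r$ | graph | $3t$, with $t$ up to $n-1$ | [8, Cor. 16] |
| **largest diameter, all $r$, all weights** | graph | $O(1)$ | Cor. 11 |
| **every node, all $r$, unit weights** | graph | $O(\log^3n)$; $\Omega(\log n/\log\log n)$ | Thms. 16, 4 |

The clusters of [8, Cor. 16] also preserve their internal distances up to a factor of $t$, and we give no such guarantee. For a single instance, the $4$-approximation of [8, Thm. 13] remains the better choice.

Section 3 borrows the idea of protecting shortest paths by cone-shaped regions from low-stretch spanning trees [1, 9]. Unlike those constructions, it never cuts the graph. Section 4 follows the plan of Busch et al. [4, 5], who coarsen partitions by *cluster aggregation* and then turn the hierarchy into a tree. We add an aggregation along disjoint paths and a choice of centers that protects the crowd of every node.

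## 2 Relations between Spanning Trees and $r$-Gather

Let $G=(V,E)$ have $n\ge2$ nodes and shortest edge length $\ell_{\min}>0$. For running times, all numbers are rational. For a subgraph $H$, we write $\mathrm d_H$ for its shortest-path distance and $B_H(v,R)$ for its closed balls of nodes. We abbreviate $\mathrm d=\mathrm d_G$. The *strong diameter* of $C\subseteq V$ is the diameter of $G[C]$.

A *population* assigns a weight $\mathrm w_v\ge0$ to every node, and $\mathrm W(C)$ is the total weight of $C$. For $0<r\le \mathrm W(V)$, an *$r$-gather* is a partition of $V$ into clusters of weight at least $r$. Its cost in $H$ is the largest $\mathrm d_H$-diameter of a cluster. Following [8], $d^*(H)$ is the optimal cost, and $d^*_{\mathrm{conn}}(H)$ is the optimal cost when all clusters must be connected in $H$. Every spanning tree $T$ satisfies $d^*(G)\le d^*_{\mathrm{conn}}(G)\le d^*_{\mathrm{conn}}(T)$.

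**Definition 1.** The *anonymity radius* of $v$ in $H$ is $\rho_H(v,r)=\min\{R\ge0:\mathrm W(B_H(v,R))\ge r\}$. A spanning tree $T$ of $G$ is

- *$c$-universal* if for all $v\in V$ and $R\ge0$ there is a node $y$ with $B_G(y,R)\subseteq B_T(v,cR)$;
- *$c$-individual* for a population if $\rho_T(v,r)\le c\,\rho_G(v,r)$ for all $v$ and $r$.

**Remark 2.** A tree that is $c$-individual for *all* populations has stretch at most $c$, as one sees by putting all weight on one node. The two requirements must therefore be studied separately.

The standard trees satisfy neither of them. A minimum spanning tree of a unit clique may be a path, which loses a factor of $n-1$ for $r=n$. For shortest-path trees, join two unit cliques of size $r\ge2$ completely by edges of large length $L$. The optimum is $1$, but it is at least $L$ in every shortest-path tree.

The next lemma relates anonymity radii to clusterings. Its proof is the usual density-net argument [6].

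**Lemma 3.** *Let $H$ be a connected spanning subgraph of $G$, and write $\rho(v)=\rho_H(v,r)$. Then $\max_v\rho(v)\le d^*(H)$. Moreover, one can compute in polynomial time a connected $r$-gather of $H$ of cost at most $4\max_v\rho(v)$, in which $\rho_{H[C]}(v,r)\le5\rho(v)$ for every cluster $C$ and every $v\in C$.*

*Proof.* The optimal cluster of $v$ lies in $B_H(v,d^*(H))$, which gives the first claim.

Scan the nodes by increasing $\rho$, and make $v$ a center if no earlier center lies within distance $2\rho(v)$. Assign every node to its nearest center, breaking ties by a fixed order. Each cluster then contains shortest paths from its nodes to its center.

Two centers $a,a'$ have distance more than $2\max\{\rho(a),\rho(a')\}$, so the cluster of $a$ contains $B_H(a,\rho(a))$. Every node $v$ of this cluster has $\mathrm d_H(v,a)\le2\rho(v)$ and hence $\rho(a)\le3\rho(v)$. Both bounds follow. ∎

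The per-node requirement cannot be met with a constant.

**Theorem 4.** *For infinitely many $n$, there is an $n$-node graph with unit node weights and exactly one cycle in which every $c$-individual spanning tree has $c=\Omega(\log n/\log\log n)$.*

*Proof.* Let $s\ge3$ be an integer, $q=1-1/s$, and $m=\lceil s\ln s\rceil$, so that $q^m\le1/s$. Take a cycle $a_0,\dots,a_m$ in which $a_ja_{j+1}$ has length $q^j/s$ and $a_ma_0$ has length $q^m$. The path $a_j,\dots,a_m,a_0$ then has length $q^j$. For now, give $a_j$ weight $2^{m-j}$.

Suppose that $T$ omits $a_ja_{j+1}$, and let $r=2^{m-j}$. Then $\rho_G(a_{j+1},r)\le q^j/s$. The nodes $a_{j+1},\dots,a_m$ have total weight $r-1$, so $\rho_T(a_{j+1},r)\ge q^{j+1}$.

If $T$ omits $a_ma_0$, let $r=2^m$. Then $\rho_G(a_m,r)\le q^m$ and $\rho_T(a_m,r)\ge1-q^m$. In both cases the ratio is at least $s-1$.

To obtain unit weights, attach $2^{m-j}-1$ leaves to $a_j$ by edges shorter than all cycle edges. This at most doubles the upper bounds on $\rho_G$ and preserves the lower bounds on $\rho_T$. The graph has $n=2^{m+1}-1$ nodes, so $s=\Omega(\log n/\log\log n)$. ∎

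## 3 A Tree for All Populations

We build the tree from pieces of shortest paths, called *highways*. Each node of a highway receives a *width*, and all nodes within a constant fraction of this width will join the highway nearby. A new highway stops before it enters the protected region of another one. Connecting it to the tree is postponed, and the resulting detour is charged to the highways before and after the detour.

Fix $\varepsilon=10^{-3}$ and a root $o$. Initially only $o$ is *settled*. To settle another node means to choose one of its neighbors as its parent, and this parent need not be settled yet. The algorithm runs in *phases* until all nodes are settled.

**A phase.** Let $U_0$ be the set of settled nodes. Put $\omega_0=0$ on $U_0$ and $X_0=V\setminus U_0$. The phase consists of *rounds* $k=0,1,\dots$. Round $k$ receives the settled set $U_k$, values $\omega_k\colon U_k\to\mathbb R_{\ge0}$, and a set $X_k\subseteq V\setminus U_k$ of *sources*. Define
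$$\delta_k(x)=\mathrm d(x,U_k),\qquad f_k(x)=\min_{u\in U_k}\big(\mathrm d(x,u)-\omega_k(u)\big).$$
Both functions are $1$-Lipschitz, and $f_k\le\delta_k$. For each source $x$, fix a minimizer $u$ and a shortest $x$-$u$-path $\pi_k(x)$. Every node $y$ of this path satisfies
$$f_k(y)=\mathrm d(y,u)-\omega_k(u).\tag{1}$$

**A round.** A node is *covered* if it lies in $U_k$, or within distance $\omega_{k+1}(y)$ of a node $y$ already settled in this round. Let $c(x)$ be the first covered node on $\pi_k(x)$. A source is *active* if $\mathrm d(x,c(x))\ge\varepsilon\delta_k(x)$. While there is an active source, we do the following.

1. Choose an active source $x$ that minimizes $f_k(c(x))$. Let $x=y_0,y_1,\dots$ be the nodes of $\pi_k(x)$ up to $c(x)$, and fix their *heights* $h(y_i)=\mathrm d(y_i,c(x))$.
2. Let $m$ be the first index with $h(y_{m+1})<\varepsilon^2h(y_m)$. It exists because $h(c(x))=0$.
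3. For $i=0,\dots,m$, settle $y_i$ with parent $y_{i+1}$ and *width* $\omega_{k+1}(y_i)=\varepsilon\min\{h(y_i),\delta_k(y_i)\}$.

The nodes $y_0,\dots,y_m$ form a *highway* with *exit* $y_{m+1}$ and *last edge* $y_my_{m+1}$. They were uncovered, so no node is settled twice.

When no source is active, let $U_{k+1}$ be the settled set, and put $\omega_{k+1}=0$ on $U_k$. The set $X_{k+1}$ contains the exit $z$ of a highway of this round whenever $\delta_{k+1}(z)>3\varepsilon\ell$, where $\ell$ is the length of its last edge. For each $z\in X_{k+1}$, we fix one such highway as its *predecessor*. The phase ends as soon as $X_K=\emptyset$, and we write $U'=U_K$.

Round $0$ settles a node, and a round that settles no node ends its phase. The algorithm therefore takes polynomial time. The *route* of a node is the walk obtained by following parents.

The following five lemmas are proved in Appendix A. The first collects what a round achieves.

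**Lemma 5.** *Every round $k$ satisfies the following.*

1. *For $u,y\in U_{k+1}$, we have $\omega_{k+1}(u)\le\max\{\mathrm d(u,y),\ \omega_{k+1}(y)+\varepsilon\,\mathrm d(u,y)\}$. In particular, $f_{k+1}(y)=-\omega_{k+1}(y)$.*
2. *If $u,y\in U_{k+1}$ and $\mathrm d(u,y)<\omega_{k+1}(y)/2$, then $u$ and $y$ lie on the same highway.*
3. *Every $x\in X_k$ has $\delta_{k+1}(x)\le3\varepsilon\delta_k(x)$.*
4. *Let a highway of this round have exit $z$ and a last edge of length $\ell$. Then $f_{k+1}(z)\le2\varepsilon^2\ell$, $\delta_{k+1}(z)\le\ell$, and $\mathrm d(z,U')\le3\varepsilon\ell$. Every node $u$ of the highway has $\omega_{k+1}(u)\le2\varepsilon\,\mathrm d(u,z)$.*

Let $y$ be settled in round $m$. Following predecessors backwards gives its *lineage* $x_0,\dots,x_m$. Here $x_j$ starts a highway of round $j$, the exit of this highway is $x_{j+1}$ for $j<m$, and $y$ lies on the highway of $x_m$.

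**Lemma 6.** *For $j<m$, the route from $x_{j+1}$ to $y$ has length at most $3\varepsilon\delta_j(x_{j+1})$. Moreover, $\delta_{j+1}(y)\le6\varepsilon\delta_j(y)$ for all $y\in U'$ and $j<K$.*

**Lemma 7.** *In every phase, the route of each $x\in V$ reaches $U_0$ within length $3\,\mathrm d(x,U_0)$. In particular, the parent edges form a spanning tree $T$.*

*Proof sketch.* A route alternates between highways of round $k$ and connections built later. On these highways, $f_k$ decreases at unit rate. Apart from a small initial term, the connections have at most a third of the length of the highways. ∎

It remains to show that wide nodes keep their balls, and that wide nodes are never far away.

**Lemma 8.** *If $y$ has width at least $44R>0$, then $B_G(y,R)\subseteq B_T(y,31R)$.*

**Lemma 9.** *Let $t>0$, and let $y\in U'$ satisfy $\mathrm d(y,U_0)>6\varepsilon^{-2}t$. Then $B_T(y,4\varepsilon^{-2}t)$ contains a node of width at least $\varepsilon t/2$.*

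**Theorem 10.** *Every connected graph with positive edge lengths has a $c_0$-universal spanning tree, where $c_0=4\cdot10^{12}$. Such a tree can be computed deterministically in polynomial time.*

*Proof.* Let $v\in V$ and $R>0$; the case $R=0$ is trivial. Put $t=88R/\varepsilon$ and $M=6\varepsilon^{-2}t=528\cdot10^9R$. Let $U^{(i)}$ be the settled set after $i$ phases, and choose the smallest $i$ with $\mathrm d(v,U^{(i)})\le2M$.

If $i=0$, Lemma 7 gives $\mathrm d_T(v,o)\le6M$ and $B_G(o,R)\subseteq B_T(o,3R)$, and we are done.

Otherwise, let $y$ be the first node of $U^{(i)}$ on the route of $v$. Lemma 7 gives $\mathrm d_T(v,y)\le3\,\mathrm d(v,U^{(i)})\le6M$. Together with Lemma 5(3) for round $0$, it also gives $\mathrm d_T(v,y)\le9\varepsilon\,\mathrm d(v,U^{(i-1)})$. Hence
$$\mathrm d(y,U^{(i-1)})\ge(1-9\varepsilon)\,\mathrm d(v,U^{(i-1)})>M.$$
By Lemma 9, some node $y'$ of width at least $44R$ has $\mathrm d_T(y,y')\le M$. Lemma 8 yields $B_G(y',R)\subseteq B_T(v,7M+31R)\subseteq B_T(v,c_0R)$. ∎

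**Corollary 11.** *The tree of Theorem 10 satisfies $d^*_{\mathrm{conn}}(T)\le4c_0\,d^*(G)$ for every population and every $0<r\le\mathrm W(V)$.*

*Proof.* By Lemma 3, every ball of radius $d^*(G)$ in $G$ has weight at least $r$. Thus $\rho_T(v,r)\le c_0d^*(G)$ for all $v$. Now apply Lemma 3 to $T$. ∎

Even the clusters can be fixed in advance. We use cluster aggregation on trees [5, Thm. 5.5], which states the following. Suppose that a tree is partitioned into subtrees of diameter at most $\Delta$, and let $P$ be a non-empty set of nodes. Then the parts can be assigned to $P$ in polynomial time, such that every node $v$ reaches its assigned node $p$ within length $\mathrm d_T(v,P)+4\Delta$ inside the parts assigned to $p$.

**Corollary 12.** *From $G$ alone, one can compute in polynomial time a nested sequence of partitions into connected clusters with the following property. For every population and every $0<r\le\mathrm W(V)$, the finest of these partitions that is an $r$-gather has strong diameters at most $400c_0\,d^*(G)$.*

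*Proof.* Put $\Delta_j=20^j\ell_{\min}$. Level $j$ will consist of subtrees of $T$ of diameter at most $\Delta_j$, starting with the singletons and ending with $\{V\}$.

To obtain level $j+1$, aggregate level $j$ to a maximal set $P$ with pairwise $T$-distances greater than $6\Delta_j$. Every node is then within $10\Delta_j$ of its assigned node, and the cluster of $p\in P$ contains $B_T(p,\Delta_j)$. Hence level $j+1$ is an $r$-gather whenever $\Delta_j\ge c_0d^*(G)$.

If $d^*(G)=0$, level $0$ is an $r$-gather. Otherwise $d^*(G)\ge\ell_{\min}$, and the smallest such $j$ has $\Delta_{j+1}\le400c_0d^*(G)$. ∎

## 4 A Tree for Individual Nodes

We now fix a population with $\mathrm w_v\ge1$ for all $v$ and write $W=\mathrm W(V)$. Logarithms are binary. We first build a hierarchy in which every node lies in a heavy cluster at every scale, and then turn it into a tree. Both steps use the following process. Full proofs are given in Appendix B.

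**Claiming clusters.** Consider a partition of a graph into at most $n$ clusters, some of which are initially *claimed*. Every other cluster $K$ has a path $\pi(K)$ from one of its nodes to a claimed cluster. The *free prefix* of $\pi(K)$ consists of the nodes before its first node in a currently claimed cluster. Let $N(K)$ be the set of clusters that this prefix meets.

A *step* selects unclaimed clusters $K$ with pairwise disjoint sets $N(K)$ and claims all clusters in these sets. Each selected prefix becomes the *track* of the clusters it meets. The next node of its path is the *exit* of the track, and it lies in a cluster that was claimed before this step.

**Lemma 13.** *All clusters can be claimed in at most $\beta=\lceil64\ln n\rceil+1$ steps, which can be found in expected polynomial time.*

*Proof sketch.* Join two unclaimed clusters if their sets $N(\cdot)$ intersect, and select the local minima of a random order. A selected track shortens the prefixes of its neighbors. In expectation, this removes a sixteenth of all conflicts. ∎

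**Lemma 14.** *Let $V$ be partitioned into clusters of strong diameter at most $\Delta>0$, and let $R=2(\beta+1)\Delta$. In expected polynomial time, one can compute a coarser partition with strong diameters at most $104R\log W$, in which the cluster of every node $v$ has weight at least $\mathrm W(B_G(v,R))$.*

*Proof sketch.* We aggregate towards disjoint balls and give a ball a head start of $40R$ for each doubling of its weight. If $v$ ended at a ball that is too light, there would be two disjoint balls near $v$. Their combined weight would have attracted $v$ to a heavier ball. ∎

**Lemma 15.** *Let $\mathcal C_0,\dots,\mathcal C_m$ be nested partitions from the singletons to $\{V\}$. Suppose that $\mathcal C_i$ has strong diameters at most $\Delta_i$, where $\Delta_i\ge4(\beta+1)\Delta_{i-1}$. In expected polynomial time, one can compute a spanning tree $T$ in which every cluster of $\mathcal C_i$ has $\mathrm d_T$-diameter at most $5\Delta_i$.*

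**Theorem 16.** *Every connected graph with positive edge lengths and node weights that are at least $1$ and sum to $W$ has an $O(\log n\log^2W)$-individual spanning tree. Such a tree can be computed in expected polynomial time.*

*Proof.* Put $\gamma=208(\beta+1)\lceil\log W\rceil$, $R_i=\gamma^i\ell_{\min}$, and $\Delta_i=R_i/(2\beta+2)$. Starting with the singletons, Lemma 14 gives nested partitions $\mathcal C_i$ with strong diameters at most $\Delta_i$. The cluster of $v$ in $\mathcal C_{i+1}$ has weight at least $\mathrm W(B_G(v,R_i))$. We stop once $R_i$ reaches the diameter of $G$, since then $\mathcal C_{i+1}=\{V\}$. Let $T$ be the tree of Lemma 15.

Fix $v$ and $r$. If $\rho_G(v,r)=0$, then also $\rho_T(v,r)=0$. Otherwise $\rho_G(v,r)\ge\ell_{\min}$, and the smallest $i$ with $R_i\ge\rho_G(v,r)$ has $R_i\le\gamma\rho_G(v,r)$. The cluster of $v$ in $\mathcal C_{i+1}$ has weight at least $r$, so
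$$\rho_T(v,r)\le5\Delta_{i+1}=520\lceil\log W\rceil R_i\le520\gamma\lceil\log W\rceil\,\rho_G(v,r).\qquad∎$$

By Lemma 3, for every $r$ this tree can be cut into an $r$-gather in which every node $v$ finds weight $r$ inside its own cluster within distance $O(\log n\log^2W)\cdot\rho_G(v,r)$.

## 5 Conclusion

For the diameter objective, connected $r$-gather reduces with constant loss to one spanning tree, which depends on neither the population nor $r$. For individual nodes and unit weights, the worst-case loss is unbounded but polylogarithmic.

Two questions remain open. What is the best constant in Theorem 10? And where between $\log n/\log\log n$ and $\log^3n$ does the per-node loss lie?

## A Deferred Proofs for Section 3

*Proof of Lemma 5.* Write $\omega=\omega_{k+1}$. During the round, the covered set only grows, so $c(x)$ can only move towards $x$. Hence $f_k(c(x))$ never decreases, and inactive sources stay inactive. The values $\tau=f_k(c(x))$ chosen in Step 1 are therefore non-decreasing. By (1), the nodes of a highway have height $f_k-\tau$.

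(1) If $u\in U_k$, then $\omega(u)=0$. If $y\in U_k$, then $\omega(u)\le\varepsilon\delta_k(u)\le\varepsilon\,\mathrm d(u,y)$. So let both nodes be settled in this round.

If the highway of $u$ precedes that of $y$, then $\omega(u)<\mathrm d(u,y)$, because $y$ was uncovered. Otherwise, monotonicity of $\tau$ gives $h(u)\le h(y)+\mathrm d(u,y)$. The same inequality holds for $\delta_k$, so $\omega(u)\le\omega(y)+\varepsilon\,\mathrm d(u,y)$.

In all cases $\omega(u)\le\omega(y)+\mathrm d(u,y)$, which gives $f_{k+1}(y)=-\omega(y)$.

(2) The hypothesis excludes $y\in U_k$. It also excludes $u\in U_k$, since then $\omega(y)\le\varepsilon\,\mathrm d(u,y)$. Suppose that the nodes lie on different highways. By the previous argument, the earlier node has width less than $\mathrm d(u,y)$, and the later one has width less than $(1+\varepsilon)\mathrm d(u,y)$. This contradicts the hypothesis.

(3) At the end of the round, $\mathrm d(x,c(x))<\varepsilon\delta_k(x)$. Thus $c(x)\notin U_k$, and $c(x)$ is within distance $\omega(y)\le\varepsilon\delta_k(y)$ of a newly settled node $y$. It follows that $\mathrm d(x,y)\le2\varepsilon\delta_k(x)+\varepsilon\,\mathrm d(x,y)$, so $\mathrm d(x,y)\le3\varepsilon\delta_k(x)$.

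(4) Use the heights of this highway. Each of its nodes $u$ has $h(z)<\varepsilon^2h(u)$, and therefore $\mathrm d(u,z)=h(u)-h(z)\ge h(u)/2$. This bounds $\omega(u)$. Applied to the last node, it gives $h(z)\le2\varepsilon^2\ell$. Covered nodes have $f_{k+1}\le0$, so $f_{k+1}(z)\le h(z)$.

The last edge shows that $\delta_{k+1}(z)\le\ell$. Finally, either $\delta_{k+1}(z)\le3\varepsilon\ell$, or $z\in X_{k+1}$ and part (3) gives $\delta_{k+2}(z)\le3\varepsilon\ell$. ∎

*Proof of Lemma 6.* Let $z\in X_{j+1}$, and let $\pi_{j+1}(z)$ have length $a$ and end at $u$. The last edge of the predecessor of $z$ has length $\ell<\delta_{j+1}(z)/(3\varepsilon)\le\delta_j(z)/(3\varepsilon)$. By Lemma 5(4),
$$a=f_{j+1}(z)+\omega_{j+1}(u)\le2\varepsilon^2\ell+\varepsilon\delta_j(u)\le\tfrac23\varepsilon\delta_j(z)+\varepsilon(\delta_j(z)+a).$$
Hence $a\le2\varepsilon\delta_j(z)$.

Now let $a_i$ be the length of $\pi_i(x_i)$ in a lineage. This path contains $x_{i+1}$ and ends in $U_i$, so $a_{i+1}\le2\varepsilon\delta_i(x_{i+1})\le2\varepsilon a_i$. The route from $x_{j+1}$ to $y$ therefore has length at most $\sum_{i>j}a_i\le3\varepsilon\delta_j(x_{j+1})$.

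The second claim is trivial for $y\in U_{j+1}$. Otherwise $j<m$, and the bounds just proved give $\delta_{j+1}(y)\le5\varepsilon\delta_j(x_{j+1})$ and $\delta_j(y)\ge(1-3\varepsilon)\delta_j(x_{j+1})$. ∎

*Proof of Lemma 7.* We use backward induction on the phases. We may thus assume that every route reaches $U'$ within three times the distance from its start to $U'$. In the last phase, this holds because $U'=V$.

We first show the following for $k=K,\dots,0$. The route of every $x\in U'$ reaches $U_k$, and its length up to the first node $q\in U_k$ satisfies
$$\operatorname{len}(x,q)\le2\big(f_k(x)-f_k(q)\big)+\delta_k(x)/20.\tag{2}$$
This is trivial for $k=K$. Let $k<K$, and assume the claim for $k+1$.

*Decomposing the route.* Put $z_0=x$. Let $u_i$ be the first node of $U_{k+1}$ on the route of $z_{i-1}$, which exists by the two induction hypotheses. If $u_i\in U_k$, put $z_i=u_i$ and stop. Otherwise $u_i$ lies on a highway of round $k$, and we let $z_i$ be its exit.

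Let $J_i$ be the length of the route from $z_{i-1}$ to $u_i$, and let $L_i$ be its length from $u_i$ to $z_i$. By Lemma 5(4), $\omega_{k+1}(u_i)\le2\varepsilon L_i$. This also holds if $u_i\in U_k$, since then both sides vanish.

*Bounding the connections.* Inequality (2) for $k+1$, Lemma 5(1), and Lemma 6 give
$$J_1\le\tfrac{41}{20}\delta_{k+1}(x)+2\omega_{k+1}(u_1)\le13\varepsilon\delta_k(x)+2\omega_{k+1}(u_1).\tag{3}$$
For $i\ge2$, the node $z_{i-1}$ is the exit of a highway whose last edge has length $\ell\le L_{i-1}$. By Lemma 5(4), its route reaches a first node $z'\in U'$ within length $9\varepsilon\ell$. The same lemma gives $f_{k+1}(z')\le10\varepsilon\ell$ and $\delta_{k+1}(z')\le(1+9\varepsilon)\ell$. Applying (2) for $k+1$ to $z'$ yields
$$J_i\le29\varepsilon\ell+\frac{(1+9\varepsilon)\ell}{20}+2\omega_{k+1}(u_i)\le\frac{L_{i-1}}{10}+2\omega_{k+1}(u_i).\tag{4}$$

*Summing up.* Fix $i$, and let $J=J_1+\dots+J_i$ and $L=L_1+\dots+L_i$. Then $J\le13\varepsilon\delta_k(x)+L/3$. By (1), $f_k$ decreases at unit rate along highways of round $k$, so $f_k(x)-f_k(z_i)\ge L-J$. Therefore
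$$L+J=2(L-J)+(3J-L)\le2\big(f_k(x)-f_k(z_i)\big)+\delta_k(x)/20.\tag{5}$$
The right-hand side is bounded, and $L_i\ge\ell_{\min}$ unless we stop. Hence the decomposition stops, and (5) proves (2).

Finally, let $x\in V$. By Lemma 5(3), its route reaches a node $x'\in U'$ within length $9\varepsilon\delta_0(x)$. Since $f_0=\delta_0$, inequality (2) shows that it reaches $U_0$ within a further length of $\frac{41}{20}(1+9\varepsilon)\delta_0(x)$. The total is at most $3\delta_0(x)$. In the first phase $U_0=\{o\}$, so all routes reach the root. ∎

*Proof of Lemma 8.* Let $y$ be settled in round $k-1$ of its phase. Put $\omega=\omega_k(y)$ and $\sigma=4R$, so that $\omega\ge11\sigma$. By Lemma 7, the route of any node in $B_G(y,R)$ reaches a node $x\in U'$ within length $3R$. In particular, $\mathrm d(x,y)\le\sigma$.

We claim that the route of $x$ reaches $U_k$ within length $3\sigma$. This is trivial if $k=K$. Otherwise, decompose the route as in the previous proof. We show by induction that its length up to each $z_i$ is at most $3\sigma$. Suppose that this holds for $z_{i-1}$, so that $\mathrm d(z_{i-1},y)\le4\sigma$.

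Since $y\in U_k$, we have $\omega_{k+1}(u_i)\le\varepsilon\delta_k(u_i)\le\varepsilon(4\sigma+J_i)$. By (3) or (4), $J_i\le0.3\sigma+2\varepsilon(4\sigma+J_i)$. Hence $J_i\le\sigma$ and $\mathrm d(u_i,y)\le5\sigma$.

Suppose that $u_i\notin U_k$, and let $u$ be the end of the path $\pi_k$ from which its highway was taken. By (1),
$$\mathrm d(u_i,u)-\omega_k(u)=f_k(u_i)\le5\sigma-\omega.$$
If $\omega_k(u)\le\mathrm d(u,y)$, the left-hand side is at least $-5\sigma$, which contradicts $\omega\ge11\sigma$. Lemma 5(1) therefore gives $\omega_k(u)\le\omega+\varepsilon\,\mathrm d(u,y)$. Thus $\mathrm d(u_i,u)\le5\sigma+\varepsilon(\mathrm d(u_i,u)+5\sigma)$, and $L_i\le\mathrm d(u_i,u)\le6\sigma$. If $u_i\in U_k$, then $L_i=0$.

In both cases $\mathrm d(z_i,y)\le11\sigma\le\omega$. Lemma 5(1) implies
$$f_k(z_i)\ge\min\{-\mathrm d(z_i,y),\ -\omega-\varepsilon\,\mathrm d(z_i,y)\}\ge-\omega-11\varepsilon\sigma.$$
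Moreover, $f_k(x)\le\sigma-\omega$ and $\delta_k(x)\le\sigma$. By (5), the route up to $z_i$ has length at most $2(1+11\varepsilon)\sigma+\sigma/20\le3\sigma$. This proves the claim.

The node $q\in U_k$ that the route reaches has $\mathrm d(q,y)\le4\sigma<\omega/2$. By Lemma 5(2), it lies on the highway of $y$, so $\mathrm d_T(q,y)=\mathrm d(q,y)$. The total length is at most $3R+7\sigma=31R$. ∎

*Proof of Lemma 9.* Put $D=\varepsilon^{-2}t$, and let $x_0,\dots,x_m$ be the lineage of $y$. For $j<m$, let $q_j$ be the last node of the highway of $x_j$, and put $q_m=y$. Call $j$ *good* if this highway contains a node of width at least $\varepsilon t/2$ within distance $D$ of $q_j$. We first show that every other index satisfies
$$\delta_j(x_j)\le t/\varepsilon\qquad\text{and}\qquad\mathrm d(x_j,q_j)\le2D.\tag{6}$$

If $h(x_j)<t$, both bounds hold because $x_j$ was active. Otherwise, walk back from $q_j$ to the first node $y'$ with $h(y')\ge t$. Either $y'=q_j$, or Step 2 ensures that $h(y')<D$. Thus $\mathrm d(y',q_j)\le D$. Since $j$ is not good, $\delta_j(y')<t/2$.

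Let $u$ be the end of $\pi_j(x_j)$, and let $u'\in U_j$ be nearest to $y'$. By (1),
$$\mathrm d(y',u)-\omega_j(u)\le\delta_j(y')-\omega_j(u').$$
If $\omega_j(u)\le\omega_j(u')+\varepsilon\,\mathrm d(u,u')$, this gives $h(y')\le\mathrm d(y',u)\le2\delta_j(y')<t$, a contradiction. Hence $j\ge1$, and Lemma 5(1) gives $\omega_j(u)\le\mathrm d(u,u')$. Consequently $f_j(y')>-t/2$.

Since $x_j\in X_j$, Lemma 5(4) gives $f_j(x_j)\le\varepsilon\delta_j(x_j)$. By (1),
$$\mathrm d(x_j,y')\le\varepsilon\delta_j(x_j)+t/2,\qquad\text{and also}\qquad\delta_j(x_j)\le\mathrm d(x_j,y')+t/2.$$
These inequalities imply $\delta_j(x_j)\le2t$ and $\mathrm d(x_j,y')\le t$, which proves (6). If $j\ge1$ is not good, the definition of $X_j$ and (6) also show that the edge $q_{j-1}x_j$ has length at most $D/3$.

Now let $j$ be the largest good index, or $0$ if there is none. We claim that $\mathrm d_T(q_j,y)\le3D$. This is immediate if $m\le j+1$. Otherwise, neither $j+1$ nor $j+2$ is good, so $\mathrm d_T(q_j,x_{j+2})\le\frac83D$ and $\delta_{j+1}(x_{j+2})\le3D$. Lemma 6 gives $\mathrm d_T(x_{j+2},y)\le9\varepsilon D$, which proves the claim.

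If no index were good, then (6) would give $\delta_0(y)\le t/\varepsilon+2D+3D\le6D$, contrary to the assumption. So $j$ is good, and the wide node lies in $B_T(y,4D)$. ∎

## B Deferred Proofs for Section 4

*Proof of Lemma 13.* We adapt the random-order analysis of Luby's algorithm [12, 13]. The *conflict graph* has the unclaimed clusters as its vertices, and $J,K$ are adjacent if $N(J)\cap N(K)\ne\emptyset$. Free prefixes only shrink, so no edge is ever created. Suppose that there are $m>0$ edges. Order the vertices uniformly at random, and select those that precede all their neighbors. This is a valid step.

Fix a non-isolated vertex $K$. List its neighbors $J$ by the first position at which the free prefix of $K$ enters a cluster of $N(J)$. If $J$ is selected, then either $K$ is claimed or its prefix now ends before that position. In both cases, the edges from $K$ to $J$ and to all later neighbors in the list disappear.

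For a neighbor $J$, consider the event that $J$ comes first among all neighbors of $J$ and of $K$. It has probability at least $1/(\deg J+\deg K)$ and implies that $J$ is selected. For fixed $K$, these events are disjoint.

Let $a_K$ be the number of neighbors of $K$ whose degree is at most $\deg K$. Selecting the $i$-th last of them removes at least $i$ edges at $K$. Hence at least $a_K^2/(4\deg K)$ edges at $K$ disappear in expectation. Every edge is counted at most twice, and $\sum_Ka_K\ge m$. By the Cauchy–Schwarz inequality, the expected number of removed edges is at least
$$\sum_K\frac{a_K^2}{8\deg K}\ge\frac{(\sum_Ka_K)^2}{8\sum_K\deg K}\ge\frac m{16}.$$

At most $m$ edges can disappear, so at least $m/32$ do so with probability at least $1/32$. We resample until this happens. After $\lceil64\ln n\rceil$ steps no edge remains, and one more step claims all remaining clusters. ∎

*Proof of Lemma 14.* Put $\lambda(A)=\lfloor\log\mathrm W(A)\rfloor$. A *candidate* is a ball $A=B_G(x,t_A)$ with a specified radius $t_A\in\{R,7R\}$. Its *handicap* is $\eta(A)=t_A-40R\,\lambda(A)$.

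*Choosing the cores.* First scan the candidates by increasing $\eta(A)+3t_A$, breaking ties in favor of larger weight. *Keep* a candidate if its distance from every candidate kept so far exceeds $\Delta$. Then scan the kept candidates by increasing $\eta$. Make $A$ a *core* unless an earlier core $A'$ has $\mathrm d(A,A')+\eta(A')<\eta(A)$. Define
$$g(v)=\min_{A\text{ core}}\big(\mathrm d(v,A)+\eta(A)\big).$$
The second scan ensures that $g=\eta(A)$ on every core $A$. It also ensures that $g(v)\le\mathrm d(v,A')+2t_{A'}+\eta(A')$ for every kept $A'$ and every $v$.

For $t\in\{R,7R\}$, some kept candidate $A'$ lies within distance $\Delta\le R$ of $B_G(v,t)$ and comes no later in the first scan. Call it the *witness* of $(v,t)$. It gives
$$g(v)\le5t+R-t_{A'}-40R\,\lambda(B_G(v,t)).\tag{7}$$

*Aggregating.* Every cluster meets at most one core. The clusters that meet a core are initially claimed and are assigned to that core. For every other cluster $K$, choose a node $v\in K$, and let $\pi(K)$ be a shortest path from $v$ to a core attaining $g(v)$. The $1$-Lipschitz function $g$ decreases at unit rate along this path. Apply Lemma 13, and assign each newly claimed cluster to the same core as the exit of its track. The clusters assigned to one core form one new cluster.

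Let $v$ be assigned to $A$. From $v$, move inside its old cluster to the track, follow the track to its exit, and repeat. On reaching an initially claimed cluster, move inside it to $A$. This walk stays in the new cluster. It contains at most $\beta+1$ moves inside old clusters, of total length at most $R/2$. Its parts on tracks therefore have total length at most $g(v)-\eta(A)+R/2$. By (7), the length $L$ of the walk satisfies
$$L+t_A+t_{A'}\le5t+2R+40R\big(\lambda(A)-\lambda(B_G(v,t))\big)\tag{8}$$
for both values of $t$, where $A'$ is the witness of $(v,t)$.

For $t=R$, we obtain $L\le5R+40R\log W$. The ball $A$ lies in the new cluster and has strong diameter at most $14R$. Hence the new cluster has strong diameter at most $24R+80R\log W\le104R\log W$.

*The weight bound.* Suppose that $\mathrm W(A)<\mathrm W(B_G(v,R))$, and let $A'$ be the witness of $(v,R)$. By (8), $L+t_A+t_{A'}\le7R$, so $t_A=t_{A'}=R$ and $L\le5R$.

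Among candidates of equal radius, the first scan proceeds by decreasing weight. Thus $\mathrm W(A')\ge\mathrm W(B_G(v,R))>\mathrm W(A)$. The kept balls $A$ and $A'$ are therefore distinct, and hence disjoint. Both lie in $B_G(v,7R)$, so $\lambda(B_G(v,7R))\ge\lambda(A)+1$. For $t=7R$, the right-hand side of (8) is now at most $37R-40R<0$, a contradiction. ∎

*Proof of Lemma 15.* We proceed top-down, as in [4]. Every cluster $C\in\mathcal C_i$ receives a non-empty set $Q\subseteq C$ of *portals*, and we choose a parent in $C$ for each node of $C\setminus Q$. The top cluster has a single portal, which is the root. For $i=0$, there is nothing to do.

For $i\ge1$, apply Lemma 13 to $G[C]$ and its clusters from $\mathcal C_{i-1}$. The clusters meeting $Q$ are initially claimed. For every other cluster $K$, let $\pi(K)$ be a shortest path in $G[C]$ from a node of $K$ to $Q$. The parent of a node on a track is the next node of its path.

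An initially claimed cluster $K$ receives the portals $Q\cap K$. Every other cluster receives the nodes of its track that it contains. We then recurse into these clusters. Every node of $C\setminus Q$ obtains exactly one parent.

We show by induction that the route of every node of $C$ reaches $Q$ within length $2\Delta_i$. The route alternates between reaching a portal of a subcluster and following a track to a cluster that was claimed earlier. There are at most $\beta+1$ parts of the first kind, each of length at most $2\Delta_{i-1}$.

The function $\mathrm d_{G[C]}(\cdot,Q)$ is initially at most $\Delta_i$ and decreases at unit rate on tracks. Hence the parts on tracks have total length at most $\Delta_i+2(\beta+1)\Delta_{i-1}$. The whole route has length at most $\Delta_i+4(\beta+1)\Delta_{i-1}\le2\Delta_i$. In particular, the parent edges form a spanning tree $T$.

Finally, either the only portal of $C$ is the root, or all its portals lie on a single track. In the latter case, the track is contained in $T$ and is a shortest path in $G[C']$ for some $C'\supseteq C$. Any two portals of $C$ therefore have $T$-distance at most $\Delta_i$. Hence $C$ has $\mathrm d_T$-diameter at most $5\Delta_i$. ∎
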